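# Asymptotic equivalence for large Toeplitz covariance matrices with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n\ge1$ independent stretches of length $p$ of a standardized stationary Gaussian sequence, in which each value is recorded with probability $a$. The autocorrelations $\sigma_j$ lie in a Sobolev ellipsoid of smoothness $\alpha$, and the eigenvalues of the covariance matrix are bounded away from $0$ and $\infty$. We let $M=a^2np\to\infty$ with $M=o(p^{2\alpha+1})$.

We prove that these data are asymptotically equivalent, in Le Cam's sense, to a two-stage Gaussian experiment. For $\alpha>1/2$ this needs no further condition on $a$. It also holds for $\alpha<1/2$, below the usual smoothness barrier, provided $M=o(\min(anp,p)^{2\alpha})$. In both cases, the data are equivalent to observing the values $g(\sigma_j)$ in independent Gaussian noise, for an explicit function $g$, if and only if $a^2M^{1/(2\alpha+1)}\to0$.

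For fixed $n$ and $a=p^{-\gamma}$ with $0<\gamma<1/2$, the critical smoothness is $(1-2\gamma)/(2-2\gamma)$. Above it the two-stage equivalence holds. Below it the Le Cam distance to either Gaussian model tends to one.

## 1 Introduction

Long records in signal processing and the environmental sciences are rarely complete, and sometimes only a small fraction of the values is kept. Estimation and testing problems for the correlations of such records have been studied one at a time. We ask when a single Gaussian model can replace the incomplete data in all of these problems.

Let $X_1,\dots,X_n$ be independent centered Gaussian $p$-vectors with covariance matrix $[\sigma_{|i-j|}]$, where $\sigma_0=1$. We regard them as one vector $X$ indexed by the $np$ sites $(k,i)$. For $v\in\mathbb R^{p-1}$, let $T(v)$ be the $np\times np$ matrix with entry $v_j$ for two sites of the same row at distance $j\ge1$, and zero entries elsewhere. Thus $X$ has covariance $\Sigma(\sigma)=I+T(\sigma)$.

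Each site belongs to a random set $S$ with probability $a\in(0,1]$, independently of the other sites and of $X$. We observe $Y=X\mathbf 1_S$, which determines $S$ almost surely. Call this experiment $\mathcal E$. For fixed $\alpha,L>0$ and $\kappa\in(0,1)$, its parameter set is

$$\mathcal T=\Big\{\sigma\in\mathbb R^{p-1}:\ \sum_j j^{2\alpha}\sigma_j^2\le L,\quad \kappa I\preceq\Sigma(\sigma)\preceq\kappa^{-1}I\Big\}.\tag{1}$$

We use the quantities

$$m=anp,\qquad M=a^2np,\qquad M_j=a^2n(p-j),\qquad d=M^{1/(2\alpha+1)}.\tag{2}$$

Here $m$ is the expected number of observed values, $M_j$ is the expected number of observed pairs at lag $j$, and $d$ is the effective dimension for estimation.

Spectral analysis with missing values goes back to Parzen [19] and Bloomfield [2], among others. See [11] for parametric and [12] for nonparametric estimation. Large covariance matrices are estimated from incomplete data in [17] and [9]. Our starting point is Butucea and Zgheib [7], who test $\sigma=0$ in the present model and give the separation rate $M^{-2\alpha/(4\alpha+1)}$. This is the complete-data rate of [8] with $np$ replaced by $M$. It suggests that $\mathcal E$ behaves like a Gaussian sequence model with noise level $M^{-1/2}$.

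Le Cam's theory [15] makes such a statement precise. For experiments $\mathcal F=(Q_\sigma)$ and $\mathcal E=(P_\sigma)$, put

$$\delta(\mathcal F,\mathcal E)=\inf_{\mathcal K}\sup_\sigma \mathrm{TV}(\mathcal KQ_\sigma,P_\sigma),\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal F,\mathcal E),\delta(\mathcal E,\mathcal F)\}.$$

The infimum is over Markov kernels, and $\mathrm{TV}\in[0,1]$ is the total variation distance. We write $\mathcal E\approx\mathcal F$ if $\Delta\to0$. The two experiments then have asymptotically the same attainable risks for all uniformly bounded losses.

Equivalence with Gaussian white noise is known for regression [4] and density estimation [18, 3] above smoothness $1/2$, and this threshold is sharp for Hölder classes [5, 20]. Golubev, Nussbaum and Zhou [14] treat a completely observed stationary Gaussian sequence of smoothness above $1/2$. Their white noise model has the logarithm of the spectral density as its drift. Their proof uses an approximate Fourier diagonalization, which random deletions destroy. Butucea, Meister and Rohde [6] give a general scheme for $N\times N$ covariance matrices close to a space of dimension $K$, when $K^{10}\ln N=o(N)$. In our problem the number of relevant lags can be nearly as large as the number of observations. We know of no earlier equivalence theorem for time series with missing values.

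We obtain three main results.

* For $\alpha>1/2$, the experiment $\mathcal E$ is equivalent to a two-stage Gaussian experiment, whether $a$ is fixed or tends to zero.
* Missing observations lower the smoothness threshold. For fixed $n$ and $a=p^{-\gamma}$ with $0<\gamma<1/2$, it equals $(1-2\gamma)/(2-2\gamma)$, which can be arbitrarily small.
* Under sparse sampling, the variance is stabilized lag by lag.

The model in the last statement, denoted by $\mathcal G$, is

$$Z_j=g(\sigma_j)+M_j^{-1/2}\xi_j,\quad 1\le j<p,\qquad g(x)=\int_0^x\frac{\sqrt{1+y^2}}{1-y^2}\,dy,\tag{3}$$

with independent standard normal $\xi_j$. Under the smoothness condition (A) below, $\mathcal E\approx\mathcal G$ holds exactly when $a^2d\to0$.

Section 2 treats general observation probabilities, first locally and then globally. Section 3 treats the model (3) and returns to the testing problem of [7]. Section 4 contains the proofs.

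Throughout, $n\ge1$ and $a\in(0,1]$ may depend on $p$, and limits are taken as $M\to\infty$ with $d/p\to0$.

## 2 Gaussian approximation for general observation probabilities

Our smoothness condition is the following.

**(A)** Either $\alpha>1/2$, or else $\alpha\le1/2$, $M(m\wedge p)^{-2\alpha}\to0$ and $a=O(M^{-c})$ for some $c>0$.

For $\alpha<1/2$ the last requirement is automatic, because $Mm^{-2\alpha}\ge aM^{1-2\alpha}$.

Put $\ell=\ln M$. If $\alpha\le1/2$ or $n=1$, let $K=\lfloor\min(m,p/4,M^{1/\alpha})\rfloor$. Otherwise let $K$ be the largest lag $k\le M$ with $M_k\ge\ell^2$. Under (A),

$$d=o(K),\qquad \ln K=O(\ell),\qquad M_K\ge\ell^2,\qquad \sup_{\mathcal T}\sum_{j>K}M_j\sigma_j^2\to0.\tag{4}$$

Indeed, the last sum is at most $LMK^{-2\alpha}$ in the first case and $L(M^{1-2\alpha}+\ell^2d^{-2\alpha})$ in the second.

For a positive definite $K\times K$ matrix $\Gamma$, let $\mathcal N(\Gamma)$ be the experiment of observing $N(\sigma_{\le K},\Gamma^{-1})$, where $\sigma_{\le K}=(\sigma_1,\dots,\sigma_K)$. A subscript $S$ on a matrix denotes its restriction to $S\times S$. With $T_k=T(e_k)_S$, the Fisher information of $\mathcal E$ for the first $K$ lags is

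$$\mathbf I(\sigma)_{jk}=\tfrac12\,\mathbb E\operatorname{tr}\big(\Sigma(\sigma)_S^{-1}T_j\,\Sigma(\sigma)_S^{-1}T_k\big),\tag{5}$$

where the restriction is taken before the inverse. If $\mathsf M=\operatorname{diag}(M_1,\dots,M_K)$, then $\kappa^2\mathsf M\preceq\mathbf I(\sigma)\preceq\kappa^{-2}\mathsf M$ and $\mathbf I(0)=\mathsf M$.

### 2.1 Local equivalence

Fix a sequence $\lambda\to\infty$ with $\lambda\le\ell$. Define the seminorm

$$[u]=\max_B\ \Big(\sum_{j\in B}M_j^{-1}\Big)^{-1/2}\sup_x\Big|\sum_{j\in B}u_j\cos jx\Big|,$$

where $B$ runs over the intervals of $\{1,\dots,K\}$. Define the neighborhoods

$$\Theta(\sigma^0)=\{\sigma\in\mathcal T:\ |\sigma-\sigma^0|^2\le\lambda d/M,\ \ [\sigma-\sigma^0]\le\ell^2\},\tag{6}$$

where $|\cdot|$ is the Euclidean norm. A *pilot* is an estimator $\hat\sigma$, with values in a countable subset of $\mathcal T$, such that $\inf_{\sigma\in\mathcal T}P_\sigma(\sigma\in\Theta(\hat\sigma))\to1$. Two experiments are *locally equivalent* if the Le Cam distance between their restrictions to $\Theta(\sigma^0)$ tends to zero uniformly in $\sigma^0\in\mathcal T$.

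**Proposition 1.** *Assume (A).*

*(i) The experiments $\mathcal E$ and $\mathcal N(c\mathsf M)$, for any fixed $c>0$, admit pilots.*

*(ii) The experiment $\mathcal E$ is locally equivalent to the Gaussian shift $\mathcal N(\mathbf I(\sigma^0))$.*

### 2.2 Global equivalence and the smoothness threshold

Let $\mathsf M_0=\kappa^2\mathsf M/10$, and let $\hat\sigma$ be a pilot in $\mathcal N(\mathsf M_0)$. In the two-stage Gaussian experiment $\mathcal H$ we observe

$$Z'\sim N(\sigma_{\le K},\mathsf M_0^{-1}),\qquad Z''\mid Z'\sim N\big(\sigma_{\le K},\,(\mathbf I(\hat\sigma(Z'))-\mathsf M_0)^{-1}\big).$$

For $c_0>0$, let $\mathcal L_{c_0}$ be the linear model $Z_j=\sigma_j+(c_0M)^{-1/2}\xi_j$, $1\le j<p$.

**Theorem 1.**

*Upper bound: under (A), $\Delta(\mathcal E,\mathcal H)\to0$.*

*Lower bound: put $\bar m=m\ln(e/a)$. If $\bar m=o(p)$ and $M\bar m^{-2\alpha}\to\infty$, then*

$$\delta(\mathcal G,\mathcal E)\to1\qquad\text{and}\qquad\delta(\mathcal L_{c_0},\mathcal E)\to1\quad\text{for every fixed }c_0>0.$$

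The experiment $\mathcal H$ can be simulated from $\mathcal L_{\kappa^{-2}}$: split off $Z'$ and add noise to the independent remainder. Hence the lower bound also gives $\delta(\mathcal H,\mathcal E)\to1$, whatever $K$ and $\mathcal T$-valued $\hat\sigma$ are used.

The threshold compares two counts. About $M^{1/(2\alpha)}$ lags can carry a non-negligible signal, while the rounded data can be stored in about $\bar m$ bits. For $\alpha<1/2$ and $\bar m=o(p)$, the two conditions of Theorem 1 differ only by the logarithm in $\bar m$.

## 3 Sparse sampling

### 3.1 White noise in the lag domain

The quantity $g'(x)^2$ is the Fisher information for the correlation $x$ of a Gaussian pair with known unit variances. Put $\mathsf D(\sigma)=\operatorname{diag}(M_jg'(\sigma_j)^2)_{j\le K}$. The next proposition shows that, for small $a$, the information is nearly that of independent pairs. It does not require summable correlations.

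**Proposition 2.** *There is a constant $C=C(\kappa)$ such that, for all $\sigma\in\mathcal T$,*

$$-Ca\,\mathsf M\preceq\mathbf I(\sigma)-\mathsf D(\sigma)\preceq Ca\,\mathsf M.$$

**Theorem 2.** *Assume (A).*

*Upper bound: if $a^2d\to0$, then $\Delta(\mathcal E,\mathcal G)\to0$.*

*Lower bound: if $\liminf a^2d>0$, then $\liminf\delta(\mathcal G,\mathcal E)>0$.*

Passing to subsequences, we see that under (A), $\mathcal E\approx\mathcal G$ if and only if $a^2d\to0$. Substituting a power of $np$ for $a$ in the two theorems gives the following phase diagram.

**Corollary 1.** *Let $a=(np)^{-\gamma}$ with $0<\gamma<1/2$. Suppose $an\ln(e/a)\to0$, as is the case for fixed $n$. Put*

$$\alpha_1=\frac{1-2\gamma}{2-2\gamma},\qquad \alpha_2=\frac1{4\gamma}-1.$$

| Smoothness | $\Delta(\mathcal E,\mathcal H)$ | $\Delta(\mathcal E,\mathcal G)$ |
|---|---|---|
| $\alpha<\alpha_1$ | tends to 1 | tends to 1 |
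| $\alpha_1<\alpha\le\alpha_2$ | tends to 0 | bounded away from 0 |
| $\alpha>\max(\alpha_1,\alpha_2)$ | tends to 0 | tends to 0 |

For example, a single series observed with probability $p^{-1/3}$ is equivalent to (3) for $\alpha>1/4$, and is not for $\alpha<1/4$.

We leave the boundary $\alpha=\alpha_1$ open. We also make no claim that (A) is necessary when $an\ln(e/a)$ does not tend to zero.

### 3.2 Tests

**Corollary 2.** *Assume (A), and let $Q\subset\mathcal T$ be any sequence of sets of alternatives to $\sigma=0$. The minimax total error probability in $\mathcal E$ differs by $o(1)$ from that in the model $Z_j=\sigma_j+M_j^{-1/2}\xi_j$, $1\le j<p$. If $\alpha>1/2$, this remains true when the eigenvalue bounds in (1) are replaced by $\Sigma(\sigma)\succ0$, as in [7].*

No condition on $a^2d$ is needed here. Since $Q$ may be a union over smoothness indices, adaptive testing problems are included.

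For instance, take the alternative $|\sigma|\ge\phi$ of [7], with $L=1$, $\alpha>1/2$, $\phi\asymp M^{-2\alpha/(4\alpha+1)}$ and $\phi^{-1/\alpha}=o(p)$. Ermakov's solution of the Gaussian problem [13] involves only the first $O(\phi^{-1/\alpha})$ lags, on which $M_j\sim M$. The minimax total error probability with missing data is therefore

$$2\Phi\Big(-\tfrac12\,c_\alpha\,a^2np\,\phi^{2+1/(2\alpha)}\Big)+o(1),\qquad c_\alpha^2=\frac{2\alpha+1}{(4\alpha+1)^{1+1/(2\alpha)}},$$

where $\Phi$ is the standard normal distribution function.

## 4 Proofs

Constants $C,c>0$ do not depend on $n,p,a$ or on the parameter. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms. We put $|b|_*^2=\sum_{k\le K}b_k^2/M_k$. For vectors $u,v,w$, padded with zeros when needed, the capitals $U,V,W$ denote $T(u)_S,T(v)_S,T(w)_S$. We use the elementary facts

$$\mathbb E\|V\|_F^2=2\sum_jM_jv_j^2,\qquad \|T(v)\|\le2\sup_x\Big|\sum_jv_j\cos jx\Big|,\qquad \sum_{k\le J\wedge K}\frac1{M_k}\le\frac{C\ell J}M.\tag{7}$$

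We also use $\mathrm{TV}(N(\mu,A),N(\mu',A'))\le C(|\mu-\mu'|+\|A-A'\|_F)$ for $A\succeq cI$; see [10].

### 4.1 Two lemmas

The first lemma combines Le Cam's coupling of likelihood ratios [15, 18] with the interpolation by which Ledoux, Nourdin and Peccati [16] bound a Wasserstein distance by a Stein discrepancy. We will use the freedom in the choice of $R$ to order the lags from coarse to fine, in the spirit of [3].

**Lemma 1.** *Let $F\in\mathbb R^K$ be a centered random vector and $\tau$ a random symmetric matrix such that*

$$\mathbb E[F\varphi(F)]=\mathbb E[\tau\nabla\varphi(F)]\qquad\text{for all }\varphi\in C_c^\infty.$$

*Let $\Gamma\succ0$ be deterministic, and let $R$ be a random matrix with $R+R^\top=2(\tau-\Gamma)$. Suppose that $F,\tau,R$ have moments of all orders. Denote by $\nu_w$ the law of $F$ tilted by $e^{\langle w,F\rangle}$.*

*There are Markov kernels in both directions, not depending on $w$, that map $\nu_w$ and $N(\Gamma w,\Gamma)$ to each other with squared total variation error at most*

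$$\sup_{0\le r\le1}\Big\{\mathbb E_r|\Gamma^{-1/2}R^\top w|^2+\operatorname{Var}_r(w^\top\tau w)\Big\}.\tag{8}$$

*This holds for each $w$ such that $\mathbb Ee^{r\langle w,F\rangle}<\infty$ for some $r>1$. The subscript $r$ denotes tilting by $e^{r\langle w,F\rangle}$.*

**Proof.** Take an independent $Z\sim N(0,\Gamma)$ and put $F_t=F\cos t+Z\sin t$ for $0\le t\le\pi/2$. The Stein identity, the symmetry of the Hessian and Gaussian integration by parts give

$$\frac{d}{dt}\mathbb E\varphi(F_t)=-\sin t\cos t\ \mathbb E\sum_{j,k}R_{jk}\partial_{jk}\varphi(F_t)=-\cos t\ \mathbb E\langle R\Gamma^{-1}Z,\nabla\varphi(F_t)\rangle.$$

So the laws of $F_t$ solve the continuity equation with velocity

$$b_t(x)=-\cos t\ \mathbb E[R\Gamma^{-1}Z\mid F_t=x],\qquad \int\mathbb E|b_t(F_t)|^2dt<\infty.$$

The superposition principle [1, Theorem 8.2.1] states that a weakly continuous solution with square integrable velocity is the family of marginals of a process $\tilde F_t$ whose paths are absolutely continuous and solve $d\tilde F_t/dt=b_t(\tilde F_t)$. Our kernels are the two conditional distributions of the pair $(\tilde F_0,\tilde F_{\pi/2})$.

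Put $\psi_t=\ln\mathbb Ee^{\langle w,F_t\rangle}$ and $\Lambda_t=e^{\langle w,\tilde F_t\rangle-\psi_t}$. Each kernel has error at most $\frac12\mathbb E|\Lambda_{\pi/2}-\Lambda_0|$. By Jensen's inequality, this is at most

$$\frac12\int_0^{\pi/2}\mathbb E\Big[e^{\langle w,F_t\rangle-\psi_t}\,\big|\cos t\,\langle w,R\Gamma^{-1}Z\rangle+\psi_t'\big|\Big]dt.$$

Under the tilt in this expectation, $(F,\tau,R)$ has its law with $r=\cos t$. Moreover $Z=\sin t\,\Gamma w+Z_0$, with $Z_0\sim N(0,\Gamma)$ independent of $(F,\tau,R)$. The Stein identity extends to exponentials by truncation and gives $\mathbb E_r\langle w,F\rangle=r\,\mathbb E_r w^\top\tau w$. Hence $\psi_t'=-\sin t\cos t\,\mathbb E_rw^\top(\tau-\Gamma)w$. The expression inside the absolute value therefore equals

$$\cos t\,\langle R^\top w,\Gamma^{-1}Z_0\rangle+\sin t\cos t\,\big(w^\top\tau w-\mathbb E_rw^\top\tau w\big).$$

The Cauchy–Schwarz inequality gives (8). ∎

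In particular, take $F\sim N(0,\Gamma')$ and $R=\Gamma'-\Gamma$, with $\Gamma\succeq c\mathsf M$. For any known center $\sigma^0$, the experiments $\mathcal N(\Gamma)$ and $\mathcal N(\Gamma')$ can then be mapped to each other with error at most

$$C\,|(\Gamma'-\Gamma)w|_*,\qquad w=(\sigma-\sigma^0)_{\le K}.\tag{9}$$

The second lemma quantifies the gain from the sparsity of $S$. Put

$$q(v)=\mathbb E\|V\|_4^4,\qquad \omega_J=\Big\|\sum_{k\le J\wedge K}\frac{T_k^2}{M_k}\Big\|,\qquad \beta(J)=\begin{cases}\ell J,&\alpha>1/2,\\ aJ+\ell,&\alpha\le1/2.\end{cases}$$

**Lemma 2.** *For all $v$ and $1\le J\le2K$,*

$$q(v)\le C\Big(a^2M\|T(v)\|^2|v|^2+aM|v|^4+\sum_jM_jv_j^4\Big),\tag{10}$$

$$\mathbb E\big[\omega_J\|V\|_F^2\big]\le C\beta(J)|v|^2.\tag{11}$$

**Proof.** Write $T=T(v)$ and $\varepsilon_t=\mathbf 1_{t\in S}$. Then

$$\|V\|_4^4=\sum_{s,t}\varepsilon_s\varepsilon_t\Big(\sum_r\varepsilon_rT_{sr}T_{rt}\Big)^2.$$

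Since $T$ has zero diagonal, the inner sum is independent of $\varepsilon_s,\varepsilon_t$. The terms with $s\ne t$ have total expectation at most $a^4\|T^2\|_F^2+4a^3np|v|^4$. Those with $s=t$ contribute at most $4a^3np|v|^4+2\sum_jM_jv_j^4$. This proves (10).

For $\alpha>1/2$, (11) follows from $\|T_k\|\le2$ and (7). Let $\alpha\le1/2$, so that $M_k\ge M/2$ for $k\le K$. Let $D_J$ be the largest number of other observed sites in the same row within distance $J$ of an observed site. The inequality $(x+y)^2\le2x^2+2y^2$ gives $\omega_J\le4D_J/M$. For integers $x\ge1$, a union bound gives

$$P(D_J>x)\le np\,a\,\frac{(2aJ)^{x+1}}{(x+1)!}\le2MJ\Big(\frac{2eaJ}x\Big)^x.$$

Hence $\mathbb ED_J\le C(aJ+\ell)$. Conditioning on two given sites being observed increases this expectation by at most $2+4aJ$. Summing over the pairs of sites that make up $\|V\|_F^2$ proves (11). ∎

### 4.2 Proof of Proposition 1

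**Part (i).** Let $N_k$ be the number of observed pairs at lag $k$. The pairs at one lag split into two matchings, so $N_k$ is a sum of two binomial variables. By Bernstein's inequality and (4), the event

$$\Omega=\{M_k/2\le N_k\le2M_k\text{ for all }k\le K\}$$

has probability tending to one. On $\Omega$, let $\tilde\sigma_k$ be the average of $Y_sY_t$ over these $N_k$ pairs.

Given $S\in\Omega$, the variable $\langle b,\tilde\sigma-\sigma\rangle$ is a centered Gaussian quadratic form of variance at most $C|b|_*^2$. Thus

$$P\big(|\langle b,\tilde\sigma-\sigma\rangle|>x|b|_*\big)\le Ce^{-cx},\qquad b\in\mathbb R^K,\ x>0.\tag{12}$$

In $\mathcal N(c\mathsf M)$ the observation itself satisfies (12).

The supremum of the modulus of a trigonometric polynomial of degree $K$ is at most twice its maximum on a grid of $CK$ points. Markov's inequality and a union bound over $CK^3$ choices of $b$ now show that, with probability tending to one, $\sigma'=\sigma$ satisfies

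$$\sum_{j\le d}(\tilde\sigma_j-\sigma_j')^2<\frac{\lambda d}{8M},\qquad[\tilde\sigma-\sigma']<\frac{\ell^2}2.\tag{13}$$

Let $\hat\sigma$ be the first element of a countable dense subset of $\mathcal T$ that satisfies (13), or $0$ if there is none. Two solutions of (13) in $\mathcal T$ have squared distance at most $\lambda d/(2M)+4Ld^{-2\alpha}$. Since $d^{-2\alpha}=d/M$, the estimator $\hat\sigma$ is a pilot.

**Part (ii).** Let $\sigma\in\Theta(\sigma^0)$, $u=\sigma-\sigma^0$ and $w=u_{\le K}$. Put $J_i=2^id$. Divide $\{1,\dots,K\}$ into $O(\ell)$ blocks $B_i$ by intersecting it with $[1,J_0]$, $(J_0,J_1]$, and so on. Let $w^i$ be the restriction of $w$ to $B_i\cup B_{i+1}\cup\cdots$.

*Step 1: size of the perturbation.* We show that, uniformly,

$$\sum_i\beta(J_i)|w^i|^2\to0,\qquad\max_iq(w^i)=O(M^{-c}),\qquad q(u)\to0.\tag{14}$$

We have $|w^0|^2\le\ell d^{-2\alpha}$, and $|w^i|^2\le CJ_i^{-2\alpha}$ for $i\ge1$. If $\alpha\le1/2$, then $aK^{1-2\alpha}\le Mm^{-2\alpha}\to0$ and $d/K=O(M^{-c})$. It follows that, in every case of (A), both $ad^{1-2\alpha}$ and $\max_ia^2J_i^{1-2\alpha}$ are $O(M^{-c})$.

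The first sum in (14) is at most $C\ell^2d^{1-2\alpha}$ when $\alpha>1/2$. Otherwise it is at most

$$C\big(\ell ad^{1-2\alpha}+aK^{1-2\alpha}+\ell^2d^{-2\alpha}\big).$$

Both bounds tend to zero.

For $v=w\mathbf 1_{B_i}$, the constraint $[u]\le\ell^2$ and (7) give $\|T(v)\|^2\le C\ell^5J_i/M$ and $M_jv_j^2\le\ell^4$. By (10),

$$q(v)\le C\ell^6\big(a^2J_i^{1-2\alpha}+ad^{1-2\alpha}+d^{-2\alpha}\big).$$

As $q^{1/4}$ is a seminorm, the second claim follows.

Finally, $\|U\|_4^2=\|U^2\|_F\le\|U\|\,\|U-W\|_F+\|U\|_4\|W\|_4$ and $\|U\|\le C$. So $q(u)\le C\,\mathbb E\|U-W\|_F^2+Cq(w)$, which tends to zero by (4).

*Step 2: an exponential family.* As in [6], we linearize the precision matrix. Fix $S$, and put

$$G=\Sigma(\sigma^0)_S^{-1},\qquad A(v)=G^{1/2}VG^{1/2},\qquad A_k=A(e_k).$$

The vector $\zeta=G^{1/2}Y_S$ has law $N(0,I+A(u))$. By (14), outside a set of masks of probability $o(1)$, we have $S\in\Omega$ and $\|A(w)\|_4\le1/2$. For such $S$, replacing the law of $\zeta$ by $N(0,(I-A(w))^{-1})$ costs at most $C(\|U-W\|_F+\|W\|_4^2)$ in total variation. This cost has expectation $o(1)$.

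The new law is the tilt of $N(0,I)$ by $e^{\langle w,F\rangle}$, where

$$F_k=\tfrac12(\zeta^\top A_k\zeta-\operatorname{tr}A_k).$$

So $F$ is sufficient for the new family. Gaussian integration by parts under $N(0,I)$ shows that $\tau_{jk}=\frac12\zeta^\top A_jA_k\zeta$ satisfies the Stein identity of Lemma 1.

*Step 3: the coupling.* Apply Lemma 1 with $\Gamma=\mathbf I(\sigma^0)$ and $R_{jk}=c_{jk}(\tau-\Gamma)_{jk}$. Here $c_{jk}$ equals $2$, $1$ or $0$ according as the block of $j$ comes after, equals or precedes the block of $k$. Then

$$(R^\top w)_k=((\tau-\Gamma)v^i)_k\quad\text{for }k\in B_i,\qquad v^i=w^i+w^{i+1}.$$

Under the tilt $r$, the covariance of $\zeta$ is $(I-rA(w))^{-1}\preceq2I$. In particular $\operatorname{Var}_r(w^\top\tau w)\le C\|W\|_4^4$.

Let $I_S=[\frac12\operatorname{tr}A_jA_k]_{j,k}$, so that $\Gamma=\mathbb EI_S$, and decompose

$$\tau-\Gamma=(\tau-\mathbb E_r\tau)+(\mathbb E_r\tau-I_S)+(I_S-\Gamma).$$

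Fix $i$ and write $v=v^i$. The first term satisfies

$$\sum_{k\in B_i}\frac{\operatorname{Var}_r((\tau v)_k)}{M_k}\le C\sum_{k\in B_i}\frac{\|T_kGV\|_F^2}{M_k}\le C\omega_{J_i}\|V\|_F^2.$$

For the second term, $((\mathbb E_r\tau-I_S)v)_k=\frac12\operatorname{tr}(T_kH)$ with

$$H=G^{1/2}A(v)\big((I-rA(w))^{-1}-I\big)G^{1/2}.$$

The $T_k$ have disjoint supports, and $\|T_k\|_F^2\le4M_k$ on $\Omega$. Bessel's inequality gives

$$|(\mathbb E_r\tau-I_S)v|_*^2\le C\|H\|_F^2\le C\|V\|_4^2\|W\|_4^2.$$

The third term depends only on $S$. Deleting a site $t\in S$ replaces $G$ by $G-z_tz_t^\top$, where $z_t=Ge_t/\sqrt{G_{tt}}$ and the smaller inverse is padded with zeros. Since $(I_Sv)_k=\frac12\operatorname{tr}(GT_kGV)$, the deletion changes this quantity by

$$\big\langle T_kz_t,\ (G-\tfrac12z_tz_t^\top)Vz_t\big\rangle.$$

We have $|z_t|\le C$ and $\sum_{t\in S}|Vz_t|^2\le C\|V\|_F^2$. The Efron–Stein inequality yields

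$$\sum_{k\in B_i}\frac{\operatorname{Var}((I_Sv)_k)}{M_k}\le C\,\mathbb E\sum_{t\in S}\omega_{J_i}|Vz_t|^2\le C\,\mathbb E\big[\omega_{J_i}\|V\|_F^2\big].$$

Now sum over $i$, average over $S$ and use (11). On the masks retained in Step 2, the bound (8) has expectation at most

$$C\,q(w)+C\sum_i\Big(\beta(J_i)|w^i|^2+\sqrt{q(v^i)q(w)}\Big).$$

This tends to zero by (14).

The kernels depend on $\sigma^0$ and $S$ but not on $u$. The target law $N(\Gamma w,\Gamma)$ does not depend on $S$, and it is an invertible affine image of the law in $\mathcal N(\Gamma)$. For the reverse direction we first draw $S$ independently and then apply the reverse kernel. ∎

### 4.3 Proof of Theorem 1

We divide the sites into two halves. If $n\ge2$ we divide the rows as evenly as possible. If $n=1$ we cut the row in the middle. Let $\mathcal E_1,\mathcal E_2$ be the corresponding experiments and $\mathbf I_1,\mathbf I_2$ their information matrices.

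In each half, the expected number of pairs at lag $j$ is at most $M_j$, and it is at least $M_j/5$ for $j\le K$. Thus the proof of Proposition 1 applies to each half, with the same $K$ and the same neighborhoods. Also $\mathbf I_i\succeq2\mathsf M_0$.

**Lemma 3.** *Under (A), $\mathcal E\approx\mathcal E_1\otimes\mathcal E_2$. Moreover, uniformly over $\sigma^0\in\mathcal T$ and $\sigma\in\Theta(\sigma^0)$, with $w=(\sigma-\sigma^0)_{\le K}$,*

$$|(\mathbf I-\mathbf I_1-\mathbf I_2)(\sigma^0)\,w|_*\to0.$$

**Proof.** Only $n=1$ needs an argument. In this proof a prime on a matrix means that entries joining the two halves are set to zero. Then $\|T(v)-T(v)'\|_F^2\le2\sum_jjv_j^2$.

If $\alpha\le1/2$, we get $\mathbb E\|\Sigma_S-\Sigma_S'\|_F^2\le2LMp^{-2\alpha}\to0$. The two experiments are then close in total variation.

Let $\alpha>1/2$. Any difference $u$ of two elements of $\mathcal T$ with $|u|^2\le\lambda d/M$ satisfies

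$$\sum_j|u_j|+\Big(\sum_jju_j^2\Big)^{1/2}\le\eta:=C\sqrt\lambda\,d^{1/2-\alpha}\to0.\tag{15}$$

The matrix $Q_\sigma=(\Sigma_S')^{1/2}\Sigma_S^{-1/2}$ maps $N(0,\Sigma_S)$ to $N(0,\Sigma_S')$. Put $\Psi=I-\kappa\Sigma_S$. Both $\Psi$ and $\Psi'$ have norm at most $1-\kappa^2$. The binomial series gives

$$Q_\sigma-I=\sum_{i,j\ge0}b_{ij}\,(\Psi')^i(\Psi-\Psi')\Psi^j,\qquad|b_{ij}|\le j+1.$$

This series converges in Frobenius norm, uniformly in $p,S,\sigma$. It also shows that $\|Q_\sigma-Q_{\bar\sigma}\|\le C\sum_j|\sigma_j-\bar\sigma_j|$ on $\mathcal T$.

Deleting all lags above $r$ changes $\Psi$ and $\Psi'$ by $O(r^{1/2-\alpha})$ in operator norm. It changes $\Psi-\Psi'$ by the same order in Frobenius norm. After this deletion, the term $(i,j)$ is supported within distance $(i+j+1)r$ of the cut.

Let $\Pi_k$ project on the observed sites within distance $k$ of the cut, and put $Q_\sigma^k=I+\Pi_k(Q_\sigma-I)\Pi_k$. The preceding remarks show that $\|Q_\sigma^k-Q_\sigma\|_F\to0$ uniformly as $k\to\infty$.

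Choose $k\to\infty$ with $k\eta^2\to0$ and $k=o(p)$. Then the law of $Q_\sigma^kY_S$ is within $o(1)$ of $N(0,\Sigma_S')$. From the first quarter of the row, construct $\hat\sigma$ as in Proposition 1(i), using only the first condition in (13). By (15), $\|Q_{\hat\sigma}^k-Q_\sigma^k\|\le C\eta$ with probability tending to one.

Condition on $S$ and on the values outside the window. The values inside are Gaussian, with covariance between $\kappa I$ and $\kappa^{-1}I$ and with a mean $\mu$ satisfying $\mathbb E|\mu|^2\le2k$. The laws of their images under $Q_{\hat\sigma}^k$ and $Q_\sigma^k$ are therefore within $C\eta(\sqrt k+|\mu|)$ of each other.

So the map $Y_S\mapsto Q_{\hat\sigma}^kY_S$ carries $\mathcal E$ to $\mathcal E_1\otimes\mathcal E_2$ with error $o(1)$. It leaves the first quarter unchanged and is a bijection. Its inverse gives the other direction.

For the second claim, take $G=\Sigma(\sigma^0)_S^{-1}$ and $\bar G=(\Sigma(\sigma^0)_S')^{-1}$. By (7) and duality, any random matrix $H$ satisfies

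$$\big|(\mathbb E\operatorname{tr}T_kH)_{k\le K}\big|_*^2\le2\,\mathbb E\|H\|_F^2.\tag{16}$$

Apply this to $H=GWG-\bar GW'\bar G$. By (4) we may replace $w$ by $u=\sigma-\sigma^0$. The resulting Frobenius norm is at most

$$C\big(\|U-U'\|_F+\|\Sigma(\sigma^0)_S-\Sigma(\sigma^0)_S'\|_F\,\|U\|\big).$$

This tends to zero in mean square, by the estimate at the start of the proof if $\alpha\le1/2$, and by (15) otherwise. ∎

The next lemma is a variant of Nussbaum's sample splitting argument [18].

**Lemma 4.** *Assume (A). For $i=1,2$, let $\mathcal F_i$ be locally equivalent to $\mathcal N(\Gamma_i(\sigma^0))$, where $\Gamma_i\succeq2\mathsf M_0$. Suppose that $\mathcal F_1$ has a pilot $\hat\sigma^1$. Suppose also that*

$$|(\Gamma_2(\sigma^0)-\Gamma_2(\sigma^1))w|_*+|(\mathbf I-\Gamma_1-\Gamma_2)(\sigma^0)w|_*\to0\tag{17}$$

*uniformly over $\sigma^0,\sigma^1\in\mathcal T$ and $\sigma\in\Theta(\sigma^0)\cap\Theta(\sigma^1)$, where $w=(\sigma-\sigma^0)_{\le K}$. Then $\mathcal F_1\otimes\mathcal F_2\approx\mathcal H$.*

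**Proof.** Below, $\hat\sigma$ is the pilot computed from the component $\mathcal N(\mathsf M_0)$. A component involving a pilot is drawn with fresh noise, conditionally on that pilot. We have

$$\begin{aligned}\mathcal F_1\otimes\mathcal F_2&\approx\big[\mathcal F_1,\ \mathcal N(\Gamma_2(\hat\sigma^1))\big]\\&\approx\big[\mathcal F_1,\ \mathcal N(\mathsf M_0),\ \mathcal N(\Gamma_2(\hat\sigma^1)-\mathsf M_0)\big]\\&\approx\big[\mathcal F_1,\ \mathcal N(\mathsf M_0),\ \mathcal N(\Gamma_2(\hat\sigma)-\mathsf M_0)\big]\\&\approx\big[\mathcal N(\Gamma_1(\hat\sigma)),\ \mathcal N(\mathsf M_0),\ \mathcal N(\Gamma_2(\hat\sigma)-\mathsf M_0)\big]\\&\approx\big[\mathcal N(\mathsf M_0),\ \mathcal N(\Gamma_1(\hat\sigma)+\Gamma_2(\hat\sigma)-\mathsf M_0)\big]\approx\mathcal H.\end{aligned}$$

The first and fourth steps apply a local kernel to a component that is independent of all the others, centered at a pilot computed from the others. The second and fifth steps are exact, by sufficiency of the precision-weighted mean. The third and last steps follow from (9) and (17). ∎

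**Upper bound.** Apply Lemma 4 to $\mathcal E_1,\mathcal E_2$. By Proposition 1 and Lemma 3, only the first term in (17) remains to be checked. The resolvent identity, Hölder's inequality for Schatten norms and (16) give

$$|(\mathbf I_2(\sigma^0)-\mathbf I_2(\sigma^1))w|_*^2\le C\sqrt{q(\sigma^0-\sigma^1)\,q(w)}.\tag{18}$$

This tends to zero by (14). The same bound holds for $\mathbf I$.

**Lower bound.** We construct a decision problem that can be solved in $\mathcal E$ but not in the Gaussian models. Let $\rho\to\infty$ so slowly that

$$\rho\le\ell,\qquad J:=\lceil\rho^2\bar m\rceil=o(p),\qquad\rho J^{2\alpha}/M\to0.$$

Draw $\theta\sim N(0,I_J)$. Put $\sigma_j=(\rho/(MJ))^{1/2}\theta_j$ for $j\le J$, and $\sigma_j=0$ otherwise. With probability tending to one, $J/2\le|\theta|^2\le2J$ and $\|T(\theta)\|\le C\sqrt{J\ln J}$. Since $\ln J=O(\ell)$, on this event $\sigma\in\mathcal T$ for large $M$.

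For $y\in\mathbb Z^{np}$ and $j\le J$, define $f_j(y)=y^\top T(e_j)y/(2\sqrt{MJ})$. The set of actions is

$$\mathcal A=\{y\in\mathbb Z^{np}:\ |y|^2\le\sqrt\rho\,m,\ \ |f(y)|^2\le\sqrt\rho\}.$$

An action *succeeds* if $\langle f(y),\theta\rangle\ge\sqrt\rho/8$. Weighting each $y$ by $(a/e)^{|y|^2}$ gives

$$\ln|\mathcal A|\le\sqrt\rho\,m\ln(e/a)+np\ln\sum_{k\in\mathbb Z}(a/e)^{k^2}\le C\sqrt\rho\,\bar m.\tag{19}$$

In $\mathcal E$, round each $Y_t$ independently to one of its nearest integers, without bias, and call the result $y$. Fix $\theta$ in the event above. As the matrices have zero diagonal, $\mathbb E[f_j(y)\mid S]=N_j\sigma_j/\sqrt{MJ}$.

Given $Y$, rounding contributes at most $C(|VY_S|^2+\|V\|_F^2)$ to the variance of $y^\top T(v)y$. Given $S$, the variance of $Y_S^\top VY_S$ is at most $C\|V\|_F^2$. Also $\operatorname{Var}N_j\le CM$. Together these give

$$\operatorname{Var}\langle f(y),v\rangle\le\frac CJ\Big(|v|^2+\Big(\sum_j|v_j\sigma_j|\Big)^2\Big)\le\frac{C|v|^2}J.$$

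It follows that $\mathbb E|f(y)|^2\le C$, and that $\langle f(y),\theta\rangle$ has bounded variance and mean at least $\sqrt\rho/4$. Moreover $\mathbb E|y|^2\le2m$. Hence $y$ belongs to $\mathcal A$ and succeeds with probability tending to one.

In $\mathcal L_{c_0}$, under the unrestricted Gaussian prior, write $\theta=\hat\theta+\theta^\perp$ with $\hat\theta=\mathbb E[\theta\mid Z]$. The vector $\hat\theta$ is centered Gaussian with covariance at most $(c_0\rho/J)I$. The vector $\theta^\perp$ is independent of $Z$ and has covariance at most $I$. By (19) and the Gaussian maximal inequality,

$$\mathbb E\max_{y\in\mathcal A}|\langle f(y),\hat\theta\rangle|\le C(c_0\rho^2\bar m/J)^{1/2}=O(1).$$

For any randomized action based on $Z$, we have $\mathbb E\langle f(y),\theta^\perp\rangle^2\le\sqrt\rho$. So the probability of success tends to zero, uniformly over all procedures. Conditioning the prior on the event above changes it by $o(1)$. This proves $\delta(\mathcal L_{c_0},\mathcal E)\to1$.

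On the same event, $\sum_jM_j(g(\sigma_j)-\sigma_j)^2\le CM|\sigma|^6\to0$. Since $M_j\le M$, the experiment $\mathcal G$ can be simulated there from $\mathcal L_1$ with error $o(1)$. Hence $\delta(\mathcal G,\mathcal E)\to1$. ∎

### 4.4 Proof of Proposition 2

Fix $v\in\mathbb R^K$, and write $\Sigma=\Sigma(\sigma)$, $T=T(v)$ and $G=\Sigma_S^{-1}$. Note that $|\sigma_j|\le1-\kappa$. We approximate $GVG$ by its pairwise version

$$B=\sum_{e\subset S,\ |e|=2}\Sigma_e^{-1}T_e\Sigma_e^{-1},$$

where each $2\times2$ matrix is embedded in the positions of $e$. For a pair at lag $j$, the summand is

$$\frac{v_j}{(1-\sigma_j^2)^2}\begin{pmatrix}-2\sigma_j&1+\sigma_j^2\\1+\sigma_j^2&-2\sigma_j\end{pmatrix}.$$

Thus $|B_{st}|\le C|T_{st}|$ for $s\ne t$. Since $\sum_t\Sigma_{st}^2\le\kappa^{-2}$, we also have $B_{ss}^2\le C\sum_tT_{st}^2$. So $\|B\|_F\le C\|T\|_F$ for every $S$.

Define

$$h_1(S)=\operatorname{tr}(BV)-\tfrac12\operatorname{tr}(B\Sigma_SB\Sigma_S),\qquad h_2(S)=\|V-\Sigma_SB\Sigma_S\|_F^2.$$

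For any symmetric $B$, expanding the square gives

$$\tfrac12\operatorname{tr}(GVGV)-h_1(S)=\tfrac12\|G^{1/2}(V-\Sigma_SB\Sigma_S)G^{1/2}\|_F^2\in[0,Ch_2(S)].\tag{20}$$

Each $h_i$ is a polynomial of degree at most six in the indicators of the sites, and $|h_i|\le C\|T\|_F^2$ for every $S$. Therefore $a\mapsto\mathbb Eh_i(S)$ is a polynomial of degree at most six that is bounded by $C\|T\|_F^2$ on $[0,1]$. All norms on this space of polynomials are equivalent, so its coefficients are bounded by $C\|T\|_F^2$ as well.

The $h_i$ vanish when $|S|\le1$. Consequently

$$\mathbb Eh_i(S)=a^2\sum_{|e|=2}h_i(e)+O(a^3\|T\|_F^2).$$

For a pair at lag $j$ we have $h_1(e)=g'(\sigma_j)^2v_j^2$ and $h_2(e)=0$. Both vanish for two sites in different rows. Since $a^2\|T\|_F^2=2v^\top\mathsf Mv$, taking expectations in (20) proves the claim. ∎

### 4.5 Proof of Theorem 2

On $\Theta(\sigma^0)$, with $u=\sigma-\sigma^0$,

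$$\sum_{j\le K}M_j\big(g(\sigma_j)-g(\sigma_j^0)-g'(\sigma_j^0)u_j\big)^2\le C\sum_{j\le K}M_ju_j^4\le C\ell^4|u|^2\to0.$$

The lags above $K$ are negligible by (4). So, under (A) alone, $\mathcal G$ is locally equivalent to $\mathcal N(\mathsf D(\sigma^0))$.

**Upper bound.** Choose $\lambda$ so that $\lambda a^2d\to0$. By sufficiency, $\mathcal G$ is equivalent to two independent copies of the experiment $\mathcal G'$ obtained by doubling the noise variances. Proposition 2 gives

$$|(\mathbf I-\mathsf D)(\sigma^0)\,u_{\le K}|_*^2\le Ca^2M|u|^2\le C\lambda a^2d\to0.$$

By (9), $\mathcal G'$ is locally equivalent to $\mathcal N(\mathbf I(\sigma^0)/2)$.

To obtain a pilot in $\mathcal G'$, put $\tilde\sigma_j=g^{-1}(Z_j)$. The function $g^{-1}$ is odd on $\mathbb R$, and its first two derivatives are bounded. As a function of $g(\sigma_j)$, the bias of $\tilde\sigma_j$ vanishes at zero and has derivative $O(M_j^{-1/2})$. It is therefore at most $C|\sigma_j|M_j^{-1/2}$ in modulus.

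So the mean of $\langle b,\tilde\sigma-\sigma\rangle$ is $O(|b|_*)$, and Gaussian concentration gives (12). The construction in Proposition 1(i) now yields a pilot. Lemma 4 with $\Gamma_1=\Gamma_2=\mathbf I/2$, together with (18), gives $\mathcal G\approx\mathcal H$. Theorem 1 completes the proof.

**Lower bound.** We find directions in which $\mathcal E$ carries more information than $\mathcal G$. Fix $0<b\le1/12$ with $b^2\le L/2$ and $1-2b>\kappa$, and put $\sigma^0=be_1$. Let $k=\lfloor c_1d\rfloor$ for a small constant $c_1$. For $\theta\in\mathbb R^k$ put

$$u_{3i}=-u_{3i+1}=\frac{\theta_i}{(M_{3i}+M_{3i+1})^{1/2}},\qquad1\le i\le k,$$

and set the other coordinates to zero. Then $u^\top\mathsf D(\sigma^0)u=u^\top\mathsf Mu=|\theta|^2$.

Use (20) with $v=u$, $B=U$ and $\Sigma_S=I+bT_1$. It gives

$$u^\top\mathbf I(\sigma^0)u\ge|\theta|^2-b\,\mathbb E\operatorname{tr}(T_1U^2)-\tfrac12b^2\,\mathbb E\operatorname{tr}(T_1UT_1U).$$

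The first trace counts triangles with sides $1,j,j+1$. Hence

$$\mathbb E\operatorname{tr}(T_1U^2)=4a\sum_jM_{j+1}u_ju_{j+1}=-4a\sum_iM_{3i+1}u_{3i}^2\le-\tfrac43a|\theta|^2.$$

Since $u_1=0$, every closed walk in the second trace visits four distinct sites. Its expectation is thus $a^4\operatorname{tr}[(T(e_1)T(u))^2]$, which is at most $4a^4\|T(u)\|_F^2=8a^2|\theta|^2$. We conclude that

$$u^\top\mathbf I(\sigma^0)u\ge(1+\tfrac43ab-4a^2b^2)|\theta|^2\ge(1+ab)|\theta|^2.\tag{21}$$

Take $\theta\sim N(0,I_k)$. For small $c_1$, with probability tending to one, $\sum_jj^{2\alpha}u_j^2\le L/2$ and $|u|^2\le\lambda d/M$. The union bound following (12) also gives $[u]\le\ell^2$, and then $\|T(u)\|\to0$. So $\sigma^0+u\in\Theta(\sigma^0)$ with prior probability tending to one. Up to $o(1)$, we may therefore compute Bayes risks in the two local Gaussian shifts.

Consider the problem of finding $\hat\theta$ with $|\hat\theta-\theta|^2\le k/2$. In $\mathcal N(\mathsf D(\sigma^0))$ the posterior covariance is $I/2$. By Anderson's inequality, the best success probability is $P(\chi_k^2\le k)\to1/2$.

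In $\mathcal N(\mathbf I(\sigma^0))$ the posterior covariance is at most $I/(2+ab)$, by (21). The posterior mean succeeds with probability at least $P(\chi_k^2\le k+abk/2)$. Since $\liminf a\sqrt k>0$, this probability stays above $1/2$ by a fixed amount. Hence $\liminf\delta(\mathcal G,\mathcal E)>0$. ∎

### 4.6 Proof of Corollary 2

In either experiment, consider the test that rejects when $\sigma'=0$ violates (13). Its level tends to zero. Its power tends to one uniformly on $\mathcal T\setminus\Theta(0)$, because $0$ and a point outside $\Theta(0)$ cannot both satisfy (13).

Thus replacing $Q$ by $Q\cap\Theta(0)$ changes each minimax error by $o(1)$. Proposition 1(ii) with $\mathbf I(0)=\mathsf M$, together with (4), gives the first claim.

If $\alpha>1/2$, the ellipsoid constraint alone bounds $\|\Sigma(\sigma)\|$, and this is all that (12) uses. Moreover, by the calculation in (15), every $\sigma$ in the ellipsoid with $|\sigma|^2\le\lambda d/M$ eventually belongs to $\mathcal T$. The same argument therefore applies. ∎

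## References

[1] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] P. Bloomfield. Spectral analysis with randomly missing observations. *J. Roy. Statist. Soc. B* 32, 1970.

[3] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32, 2004.

[4] L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 1996.

[5] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 1998.

[6] C. Butucea, A. Meister and A. Rohde. Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

[7] C. Butucea and R. Zgheib. Adaptive test for large covariance matrices with missing observations. arXiv:1602.04310.

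[8] C. Butucea and R. Zgheib. Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. *J. Multivariate Anal.* 146, 2016.

[9] T. T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. arXiv:1605.04358.

[10] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[11] W. Dunsmuir and P. M. Robinson. Parametric estimators for stationary time series with missing observations. *Adv. Appl. Probab.* 13, 1981.

[12] S. Efromovich. Efficient non-parametric estimation of the spectral density in the presence of missing observations. *J. Time Series Anal.* 35, 2014.

[13] M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[14] G. K. Golubev, M. Nussbaum and H. H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 2010.

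[15] L. Le Cam and G. L. Yang. *Asymptotics in Statistics*, 2nd ed. Springer, 2000.

[16] M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 2015.

[17] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli* 20, 2014.

[18] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 1996.

[19] E. Parzen. On spectral analysis with missing observations and amplitude modulation. *Sankhyā A* 25, 1963.

[20] K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824.
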